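# The $L^p$-deviation of the variance estimator under stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous Itô process is observed after smoothing at scale $\varepsilon$, and a function of its variance is estimated by averaging a transform $G$ of the smoothed derivative over a window $h\to0$. For a deterministic continuous variance, Doukhan and León proved a central limit theorem for the $L^p$-deviation of this estimator, assuming at least $4p$ moments and $\varepsilon=o(h^{3/2})$. We show that $2p$ moments and $\varepsilon=o(h)$ suffice. Centering by conditional expectations, we then obtain a stable functional limit theorem for adapted coefficients. When $G$ is continuous with polynomial growth, it requires only an integrability condition on them. For smoother even $G$ and $\varepsilon=o(h^{3/2})$, we make the centering explicit for a class of volatilities that includes models with leverage and Hurst index $H>1/4$. Examples show that the exponents $2p$, $3/2$ and $1/4$ cannot be improved in general.

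**Mathematics Subject Classification.** 60F05, 60F17, 60H05, 62G20, 62M02.

**Keywords.** Variance estimator, $L^p$-deviation, stable convergence, stochastic volatility, Stein's method.

## 1. Introduction and main results

Measuring devices rarely return the path of a diffusion. They return local averages, as when a signal is filtered or prices are averaged over short periods. The variance must then be recovered from a smoothed path. In finance this variance is random, irregular and correlated with the driving noise (the leverage effect). We study the global error of a kernel estimator in that situation.

Let $W$ be a Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, and let
$$dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad -1\le t\le 2,$$
with $b$ and $\sigma$ progressively measurable. Estimation takes place on $[0,1]$; the larger interval avoids boundary effects. Let $\varphi$ and $K$ be bounded symmetric probability densities supported by $[-\frac12,\frac12]$. Put $\psi=\varphi/\|\varphi\|_2$, and write $K_h=h^{-1}K(\cdot/h)$, and similarly for other kernels. We observe $X^\varepsilon=\varphi_\varepsilon*X$, and hence
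$$Y_u=\frac{\sqrt\varepsilon}{\|\varphi\|_2}\dot X^\varepsilon_u=\frac1{\sqrt\varepsilon}\int\psi\Big(\frac{u-v}\varepsilon\Big)dX_v .$$
Let $Z$ be standard normal and independent of $\mathcal F$. For a Borel function $G$,
$$\widehat\alpha_\varepsilon(t)=\int K_h(t-u)G(Y_u)\,du\quad\text{estimates}\quad \alpha_t=A(\sigma_t),\quad\text{where } A(s)=\mathbb EG(sZ).$$
The usual choices of $G$ are $x^2$, $|x|$ and $\log|x|$. Throughout, $p\ge1$ and
$$h\to0,\qquad k:=h/\varepsilon\to\infty\qquad\text{as }\varepsilon\to0. \tag{1}$$

Berzin-Joseph, León and Ortega [4] proved a pointwise central limit theorem (CLT) for $\widehat\alpha_\varepsilon$. Doukhan and León [8, Theorem 1] proved one for
$$D_{p,\varepsilon}=\frac{k^{p/2}}{\sqrt h}\int_0^1\Big(|\widehat\alpha_\varepsilon-\mathbb E\widehat\alpha_\varepsilon|^p-\mathbb E|\widehat\alpha_\varepsilon-\mathbb E\widehat\alpha_\varepsilon|^p\Big)(t)\,dt .$$
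They take $G$ even, $\sigma$ deterministic, continuous and positive, and $b_t$ a Lipschitz function of $X_t$. They require $\mathbb E|G(\sigma_tZ)|^{pq}<\infty$ and $\varepsilon=o(h^{2-2/q})$ for some $q\ge4$. To make the centering explicit they assume $\varepsilon=o(h^2)$.

Soulier [17] treated $p=2$ for a wavelet estimator. For independent samples, CLTs for $L^p$-deviations are given in [3, 7, 10], and Lopuhaä and Musta [14] derive them from a strong Gaussian approximation. The $L^1$ theorem of Giné, Mason and Zaitsev [10] needs no regularity of the density, and Theorem 1 below is in the same spirit. For discretely sampled semimartingales, the closest results known to us are the quadratic block statistics of [13, 15] and the coupling of Jacod, Li and Liao [12], which gives uniform confidence bands. We know of no earlier CLT for the $L^p$-deviation with general $p$ and random volatility with leverage.

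Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $u^-=u-\varepsilon/2$. Define
$$\beta_\varepsilon(t)=\sqrt k\int K_h(t-u)\big(G(Y_u)-\mathbb E_{u^-}G(Y_u)\big)du,$$
$$D_\varepsilon(T)=\frac1{\sqrt h}\int_0^T\big(|\beta_\varepsilon(t)|^p-\mathbb E_{t-h}|\beta_\varepsilon(t)|^p\big)dt,\qquad 0\le T\le1 .$$
If $b=0$ and $\sigma$ is deterministic, then $D_\varepsilon(1)=D_{p,\varepsilon}$.

Let $(Z,Z^{(x)})$ be a standard Gaussian pair with correlation $x$. Set $\rho=\psi*\psi$, $\Gamma=K*K/\|K\|_2^2$, $m_p=\mathbb E|Z|^p$, and
$$\Sigma^2(s)=\|K\|_2^2\int_{-1}^1\mathrm{Cov}\big(G(sZ),G(sZ^{(\rho(z))})\big)dz,\qquad c_p=\int_{-1}^1\mathrm{Cov}\big(|Z|^p,|Z^{(\Gamma(w))}|^p\big)dw .$$
Below, $0<\underline\sigma\le\overline\sigma$ and $\nu\ge1$ are constants. We consider three alternative hypotheses.

- **(H1)** $b=0$, $\sigma$ is a deterministic Borel function with values in $[\underline\sigma,\overline\sigma]$, and $\mathbb E|G(\overline\sigma Z)|^{2p}<\infty$.
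- **(H2)** $G$ is continuous, $|G(x)|\le C(1+|x|)^\nu$, and $\mathbb E\int_{-1}^2(|b_t|+|\sigma_t|)^{2p\nu}dt<\infty$.
- **(H3)** $G$ is continuous off $0$, $|G(x)|\le C(|x|+|\log|x||)^\nu$, $b$ is bounded, and $\sigma$ takes values in $[\underline\sigma,\overline\sigma]$.

**Theorem 1.** *Assume (1) and one of (H1)–(H3). Then $D_\varepsilon$ converges stably in $C[0,1]$ to*
$$D(T)=\sqrt{c_p}\int_0^T\Sigma^p(\sigma_t)\,dB_t,$$
*where $B$ is a Brownian motion independent of $\mathcal F$.*

Stable convergence means that $\mathbb E[\chi\Phi(D_\varepsilon)]\to\mathbb E[\chi\Phi(D)]$ for every bounded $\mathcal F$-measurable $\chi$ and bounded Lipschitz $\Phi$. Under (H2) the volatility may vanish, be nowhere continuous, and depend on the past of $W$ in any way. The function $G$ need not be even.

In the model of [8], the conditional expectations can be replaced by ordinary ones.

**Corollary 1.** *Let $\sigma$ and $G$ be as in (H1), with $G$ even. Let $b_t=b(X_t)$ with $b$ Lipschitz, and let $X_{-1}$ be deterministic. Under (1),*
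$$D_{p,\varepsilon}\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\;c_p\int_0^1\Sigma^{2p}(\sigma_t)\,dt\Big).$$

For testing one wants a centering that depends only on the volatility path. Let $\mathcal E_a$ be the $\sigma$-field generated by $\mathcal F_a$ and the even functionals of $(W_v-W_a)_{v\ge a}$. It reveals the future of $W$ up to a global sign. We introduce two further hypotheses.

- **(H4)** $K$ is Lipschitz on $\mathbb R$. The function $G$ is even, continuous, nonconstant and $C^2$ off $0$, with $|G'(x)|+|xG''(x)|\le C(1+|x|)^\nu$.
- **(H5)** $b$ is bounded and $L^2$-continuous, and $\sigma$ takes values in $[\underline\sigma,\overline\sigma]$. For some $H\in(\frac14,\frac12]$, all $r\ge 2$ and all $a\le v$,
$$\|\sigma_v-\sigma_a\|_r\le C_r(v-a)^H,\qquad \big\|\mathbb E[\sigma_v\mid\mathcal E_a]-\mathbb E_a\sigma_v\big\|_r\le C_r(v-a)^{2H}.$$

Let $\Delta$ be a bounded deterministic Borel function. It describes local alternatives, and the main case is $\Delta=0$. Put $\widetilde\beta_\varepsilon=\sqrt k\,(\widehat\alpha_\varepsilon-K_h*\alpha)$ and
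$$\widetilde D_\varepsilon(T)=\frac1{\sqrt h}\int_0^T\Big(\big|\widetilde\beta_\varepsilon(t)+h^{1/4}K_h*\Delta(t)\big|^p-m_p\Sigma^p(\sigma_t)\Big)dt .$$

**Theorem 2.** *Assume (H4), (H5), $h\to0$ and $\varepsilon=o(h^{3/2})$. Then, in probability and uniformly in $T\in[0,1]$,*
$$\widetilde D_\varepsilon(T)-D_\varepsilon(T)\longrightarrow\mu(T):=\frac{p\,m_p}2\int_0^T\Sigma^{p-2}(\sigma_t)\Delta^2(t)\,dt .$$
*In particular, $\widetilde D_\varepsilon$ converges stably to $D+\mu$.*

**Examples.** Hypothesis (H4) allows $G(x)=|x|^r$ for $r\ge1$, but not $\log|x|$. The conditions on $\sigma$ in (H5) hold for positive deterministic $H$-Hölder functions. They also hold for $\sigma_t=F(\Xi_t)$, where $F\in C_b^2$, $\inf F>0$ and
$$\Xi_t=\int_{-1}^t(t-w)^{H-1/2}(\lambda_w\,dw+\gamma_w\cdot d\mathbf W_w).$$
Here $\mathbf W$ is a multidimensional $(\mathcal F_t)$-Brownian motion with first coordinate $W$, the processes $\lambda,\gamma$ are bounded and progressive, and $\|\gamma_v-\gamma_a\|_r\le C_r|v-a|^H$ for all $r$.

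Indeed, the first bound in (H5) follows from Burkholder's inequality. Up to $O((v-a)^{2H})$ in every $L^r$, the variable $\Xi_v$ is the sum of an $\mathcal F_a$-measurable term $\Xi_{a,v}$ and $N=\gamma_a\cdot\int_a^v(v-w)^{H-1/2}d\mathbf W_w$. To the same order, $\sigma_v=F(\Xi_{a,v})+F'(\Xi_{a,v})N$. Since $\mathbb E[N\mid\mathcal E_a]=0$ by symmetry, the second bound follows.

The case $H=1/2$ gives Itô volatilities, and $H<1/2$ gives rough volatilities of the kind studied in [6]. As $\widetilde D_\varepsilon$ depends only on the paths of $X$ and $\sigma$, its stable convergence extends to every positive $F\in C^2$, such as the exponential, by modifying $F$ outside large compact sets.

The next result shows that the three exponents cannot be improved at this level of generality.

**Proposition 1.** *Let $b=0$. In (ii) and (iii), take $p=4$, $G(x)=x^2$, $K$ Lipschitz and $\Delta=0$.*

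*(i) Let $p>1$, $r<2p$ and $\sigma=1$. There is an even $G$ with $\mathbb E|G(Z)|^{\max(r,p,2)}<\infty$ such that $D_{p,\varepsilon}$ is not tight for $h=\varepsilon\log(1/\varepsilon)$.*

*(ii) If $\sigma=1$ and (1) holds, then $\widetilde D_\varepsilon(1)-D_\varepsilon(1)\sim c\,\varepsilon h^{-3/2}$ for some $c>0$.*

*(iii) There are a positive deterministic $\frac14$-Hölder function $\sigma$ and $c>0$ such that $\mathbb P(\widetilde D_\varepsilon(1)-D_\varepsilon(1)\le-c)\to1$ for $h=\varepsilon^{1/3}$.*

Theorem 1 rests on one martingale inequality, applied at scale $\varepsilon$ and again at scale $h$. It shows that $D_\varepsilon$ depends continuously on $G(Y)$ in $L^{2p}$, uniformly in $\varepsilon$. Several other ingredients come from earlier work. The two-scale blocking and the removal of the drift by stable convergence are from [8], the latter following Jacod [11]. Cancellation by parity is a standard device for power variations [2]. Our expansion of absolute moments uses Stein's method in the manner of Barbour [1] and Fang [9], with a conditional concentration argument of the type used in [5].

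Section 2 describes a test. Section 3 states the lemmas, Section 4 deduces the main results, and Section 5 proves the lemmas.

## 2. Application to a specification test

Take $G(x)=|x|^r$ with $r\ge1$, and assume the hypotheses of Theorem 2. To test whether $\sigma$ equals a given observed positive process $\sigma^0$, put $\alpha^0=A(\sigma^0)$ and
$$\mathcal T_\varepsilon=\frac{\int_0^1\big(k^{p/2}|\widehat\alpha_\varepsilon-K_h*\alpha^0|^p(t)-m_p\Sigma^p(\sigma_t^0)\big)dt}{\big(h\,c_p\int_0^1\Sigma^{2p}(\sigma^0_t)\,dt\big)^{1/2}} .$$
Under the null hypothesis, stable convergence gives $\mathcal T_\varepsilon\to\mathcal N(0,1)$ in law. Neither $H$ nor the leverage has to be estimated. No undersmoothing is needed, because $\alpha^0$ is smoothed with the same kernel.

For local power, keep $X$ fixed and let $\sigma^0$ vary so that $\alpha-\alpha^0=\varepsilon^{1/2}h^{-1/4}\Delta$. Then $\sigma^0-\sigma=o(\sqrt h)$ uniformly, and Theorem 2 gives, stably,
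$$\mathcal T_\varepsilon\longrightarrow Z+\mu(1)\Big(c_p\int_0^1\Sigma^{2p}(\sigma_t)\,dt\Big)^{-1/2}.$$
Thus the detection rate does not depend on $p$, and the shift is quadratic in $\Delta$. This agrees with [8, Section 2] for $p=2$. For other $p$ it differs from the rate and shift proposed there.

## 3. Some preparatory facts

We take $\varepsilon$ small. Constants and $O$, $o$ terms are uniform in the time variables, and conditional expectations are taken in jointly measurable versions. Put
$$I_u[\theta]=\frac1{\sqrt\varepsilon}\int\psi\Big(\frac{u-v}\varepsilon\Big)\theta_v\,dW_v,\qquad J_u[\theta]=\frac1\varepsilon\int\psi^2\Big(\frac{u-v}\varepsilon\Big)\theta_v\,dv,\qquad Z_u=I_u[1].$$
The process $(Z_u)$ is Gaussian with covariance $\rho((u-u')/\varepsilon)$. Since $\rho\ge0$, Mehler's formula shows that $\Sigma(s)$ is a seminorm of the function $G(s\,\cdot)$. It is at most $C\|G(sZ)\|_2$, and it vanishes only if $G(sZ)$ is constant.

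We use Shergin's inequality [16] (see also [5]). If $S=\sum\zeta_j$ is a finite sum of centered 1-dependent variables with variance $V>0$, then
$$\sup_x|\mathbb P(S\le x)-\mathbb P(\sqrt VZ\le x)|\le CV^{-3/2}\sum\mathbb E|\zeta_j|^3, \tag{2}$$
with $C$ absolute. By the Cramér–Wold device, sums of $O(n)$ centered 1-dependent vectors with $L^3$ norms $O(n^{-1/2})$ therefore have only centered Gaussian limit points.

**Lemma 1.** *Let $(\eta_u)_{a\le u\le a'}$ be a measurable process such that $\eta_u$ is $\mathcal F_{u+\delta}$-measurable and $\mathbb E_{u-\delta}\eta_u=0$. For $r\ge2$,*
$$\Big\|\sup_{T\le a'}\Big|\int_a^T\eta_u\,du\Big|\Big\|_r^2\le C_r\,\delta\int_a^{a'}\|\eta_u\|_r^2\,du .$$

For $\mathcal F_{u+\varepsilon/2}$-measurable $\xi_u$ and $\mathcal F_{t+h}$-measurable $\gamma_t$, define
$$\mathcal K[\xi](t)=\sqrt k\int K_h(t-u)(\xi_u-\mathbb E_{u^-}\xi_u)\,du,\qquad \mathcal D[\gamma](T)=\frac1{\sqrt h}\int_0^T(|\gamma_t|^p-\mathbb E_{t-h}|\gamma_t|^p)\,dt .$$
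Thus $\beta_\varepsilon=\mathcal K[G(Y)]$ and $D_\varepsilon=\mathcal D[\beta_\varepsilon]$. Let $|||\cdot|||$ be the norm of $L^{2p}(\mathbb P\otimes dt)$, over $[-\frac12,\frac32]$ for $\xi$ and over $[0,1]$ for $\gamma$. Lemma 1 with $\delta=\varepsilon/2$ and Jensen's inequality give, for $r\ge2$,
$$\|\mathcal K[\xi](t)\|_r^r\le\frac{C_r}h\int_{t-h/2}^{t+h/2}\|\xi_u\|_r^r\,du,\qquad |||\mathcal K[\xi]|||\le C\,|||\xi|||. \tag{3}$$
Lemma 1 with $\delta=h$ and Hölder's inequality give
$$\big\|\sup_T|\mathcal D[\gamma]-\mathcal D[\gamma']|(T)\big\|_2\le C\big(|||\gamma|||+|||\gamma'|||\big)^{p-1}|||\gamma-\gamma'|||. \tag{4}$$
For a constant $s$, put $\beta^s=\mathcal K[G(sZ_\cdot)]$. A change of variables gives
$$\mathrm{Cov}\big(\beta^s(t),\beta^s(t+hw)\big)=\|K\|_2^2\int_{-1}^1\Gamma(w-z/k)\,\mathrm{Cov}\big(G(sZ),G(sZ^{(\rho(z))})\big)dz. \tag{5}$$

Call a process *elementary* if it is a finite sum $\sum s_i\mathbf 1_{(t_i,t_{i+1}]}$, where each $s_i$ is $\mathcal F_{t_i}$-measurable and takes finitely many values.

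**Lemma 2.** *The conclusion of Theorem 1 holds under (1) if $b=0$, $\sigma$ is elementary and $G$ is bounded.*

**Lemma 3.** *Assume one of (H1)–(H3). For every $\eta>0$ there are a bounded Lipschitz $G^*$ and an elementary $\sigma^*$ such that*
$$\limsup_{\varepsilon\to0}|||G(Y)-G^*(I[\sigma^*])|||\le\eta,\qquad |||G(\sigma Z)-G^*(\sigma^*Z)|||\le\eta .$$

**Lemma 4.** *In the setting of Corollary 1, let $\mathbb P^0$ be the law of $X$ for $b=0$. If $\delta$ is small and $F$ is an even functional of $(X_v-X_a)_{a\le v\le a+\delta}$, square integrable under $\mathbb P^0$, then*
$$|\mathbb EF-\mathbb E^0F|\le C\delta\,(\mathbb E^0F^2)^{1/2}.$$

The next two lemmas assume the hypotheses of Theorem 2. By (H4) and dominated convergence, $A$ and $\Sigma^2$ are $C^2$ on $(0,\infty)$, and $\Sigma>0$ there. Fix a time $a$, put $s=\sigma_a$, and define, for $u^-\ge a$,
$$L_u[\theta]=G'(sZ_u)I_u[\theta]-A'(s)J_u[\theta].$$
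The Cauchy–Schwarz and Burkholder inequalities give
$$\|L_u[\theta]\|_r\le C_r\sup_{|v-u|\le\varepsilon/2}\|\theta_v\|_{2r}. \tag{6}$$

**Lemma 5.** *The operator $\mathbb E[\,\cdot\mid\mathcal E_a]$ commutes with $\mathbb E_v$ for $v\ge a$. Let $(\theta_v)_{v\ge a}$ be bounded, progressive and $L^2$-continuous, and put $\theta^e_v=\mathbb E[\theta_v\mid\mathcal E_a]$. Then $\mathbb E[L_u[\theta]\mid\mathcal E_a]=L_u[\theta^e]$. If the whole process $\theta$ is $\mathcal F_a$-measurable, then $\mathbb E_{u^-}L_u[\theta]=0$.*

**Lemma 6.** *Let $\xi_u=G(Y_u)-J_u[\alpha]$.*

*(i) If $a\le u^-\le a+2h$, then $\|\xi_u-G(sZ_u)+A(s)-L_u[\sigma-s]\|_2=o(\sqrt h)$.*

*(ii) For every $r\ge2$, $\|\mathbb E_{u^-}\xi_u\|_r=o(\sqrt\varepsilon)$.*

The last lemma says that the usual error of order $n^{-1/2}$ cancels for absolute moments, even when $p=1$.

**Lemma 7.** *Let $w_1,\dots,w_{n+1}$ be independent. Let $\zeta_j$ be a centered function of $(w_j,w_{j+1})$ with $\|\zeta_j\|_r\le M_rn^{-1/2}$ for all $r$. If $S=\sum_{j=1}^n\zeta_j$ has variance $1$ and $|c|\le1$, then*
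$$\big|\mathbb E|S+c|^p-\mathbb E|Z+c|^p\big|\le C\big(n^{-1}+|c|\,n^{-1/2}\big),$$
*where $C$ depends only on $p$ and $(M_r)$.*

## 4. Proofs of the main results

### 4.1. Proof of Theorem 1

Lemma 3 implies that $\limsup|||G(Y)|||$ and $|||G(\sigma Z)|||$ are finite. Take $\eta\le1$ and the pair $(G^*,\sigma^*)$ given by that lemma. Mark with a star the objects built from this pair with zero drift. By (3) and (4),
$$\limsup_{\varepsilon\to0}\big\|\sup_T|D_\varepsilon-D^*_\varepsilon|(T)\big\|_2\le C\eta,$$
with $C$ independent of $\eta$.

The seminorm property of $\Sigma$ gives $|||\Sigma(\sigma)-\Sigma^*(\sigma^*)|||\le C\eta$. If $D$ and $D^*$ are driven by the same $B$, the inequalities of Doob and Hölder then give $\|\sup_T|D-D^*|(T)\|_2\le C\eta$.

By Lemma 2, $D^*_\varepsilon\to D^*$ stably. Hence, for bounded $\mathcal F$-measurable $\chi$ and bounded Lipschitz $\Phi$,
$$\limsup_{\varepsilon\to0}|\mathbb E[\chi\Phi(D_\varepsilon)]-\mathbb E[\chi\Phi(D)]|\le C_{\chi,\Phi}\,\eta .$$
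Let $\eta\to0$. ∎

### 4.2. Proof of Corollary 1

Work on the path space of $X$. Put $\beta^\circ=\sqrt k(\widehat\alpha_\varepsilon-\mathbb E^0\widehat\alpha_\varepsilon)$ and
$$D^\circ=h^{-1/2}\int_0^1\big(|\beta^\circ(t)|^p-\mathbb E^0|\beta^\circ(t)|^p\big)dt.$$
By Theorem 1, $D^\circ$ converges stably under $\mathbb P^0$ to the announced normal variable, which is independent of $X$. Girsanov's theorem gives $\mathbb P\ll\mathbb P^0$, so $D^\circ$ has the same limit under $\mathbb P$.

It remains to change the two centerings. Apply Lemma 4 to $G(Y_u)$ with $\delta=\varepsilon$. Apply it also to $|\beta^\circ(t)|^p$ with $\delta=2h$; this variable is bounded in $L^2(\mathbb P^0)$ by (3). We obtain
$$\sqrt k\,|\mathbb E\widehat\alpha_\varepsilon(t)-\mathbb E^0\widehat\alpha_\varepsilon(t)|\le C\sqrt{h\varepsilon},\qquad \big|\mathbb E|\beta^\circ(t)|^p-\mathbb E^0|\beta^\circ(t)|^p\big|\le Ch .$$
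In particular $\mathbb E|\beta^\circ(t)|^p$ is bounded. The mean value theorem now gives $\mathbb E|D_{p,\varepsilon}-D^\circ|\le C(\sqrt\varepsilon+\sqrt h)$. ∎

### 4.3. Proof of Theorem 2

The hypotheses give $1/k=o(\sqrt h)$ and $h^{2H}=o(\sqrt h)$. Fix $t$ and put
$$a=t-h,\quad s=\sigma_a,\quad \theta_v=\mathbb E_a\sigma_v-s,\quad c=h^{1/4}K_h*\Delta(t),\quad f(x)=|x+c|^p,$$
with the convention $f'(-c)=0$.

Let $\phi(x,y)=|y|\min(1,|y/x|)$, with $\phi(0,y)=|y|$. Under (H4), with $G'(0)=0$,
$$|G(x+y)-G(x)-G'(x)y|\le C(1+|x|+|y|)^\nu\phi(x,y). \tag{7}$$
To see this, use the bound on $G''$ when $|y|\le|x|/2$, and the bound on $G'$ otherwise. The function $|x|^p$ satisfies the same inequality with $\nu=p$.

*Step 1: linearization.* With $\xi$ as in Lemma 6,
$$\widetilde\beta_\varepsilon(t)=\mathcal K[\xi](t)+\sqrt k\int K_h(t-u)\,\mathbb E_{u^-}\xi_u\,du+\sqrt k\,\big(K_h*(\psi^2)_\varepsilon-K_h\big)*\alpha(t).$$
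The second term is $o(\sqrt h)$ in every $L^r$, by Lemma 6(ii). The kernel in the third has integral zero, support in $[-h,h]$ and $L^1$ norm $O(1/k)$. Subtracting $\alpha_a$ from $\alpha$ shows that this term is $O(k^{-1/2}h^H)=o(\sqrt h)$ in every $L^r$.

Moreover, $\beta_\varepsilon(t)-\mathcal K[\xi](t)=\mathcal K[J[\alpha]-\alpha_a](t)$ is $O(h^H)$ in every $L^r$. So $\widetilde\beta_\varepsilon(t)$ has bounded moments, and (4) gives
$$\sup_T\big|\mathcal D[\widetilde\beta_\varepsilon+h^{1/4}K_h*\Delta]-D_\varepsilon\big|(T)\to0\quad\text{in }L^2. \tag{8}$$

We must therefore compute $\mathbb E_af(\widetilde\beta_\varepsilon(t))$ up to $o(\sqrt h)$ in $L^1$. Denote equality to this precision by $\simeq$. Put
$$S_0=\mathcal K[G(sZ_\cdot)](t),\qquad R=\mathcal K[L[\sigma-s]](t),\qquad \bar R=\mathcal K[L[\theta]](t).$$
By (3) and (6), $S_0$ has bounded moments, while $R$ and $\bar R$ are $O(h^H)$ in every $L^r$. Lemma 6(i) and (3) give $\|\widetilde\beta_\varepsilon(t)-S_0-R\|_2=o(\sqrt h)$. Hence $f(\widetilde\beta_\varepsilon(t))\simeq f(S_0+R)$.

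*Step 2: removal of the leverage.* By (5), $\mathrm{Var}(S_0\mid\mathcal F_a)=\Sigma^2(s)+O(1/k)$, which is bounded below. Cut the integral defining $S_0$ into pieces of length $\varepsilon$ and apply (2) conditionally on $\mathcal F_a$. This yields
$$\mathbb P(|S_0+c|\le y)\le C(y+k^{-1/2})\le C'y\qquad\text{for }y\ge h^{1/4}.$$
Fix $H'\in(\frac14,H)$ and let $Q$ be $R$ or $\bar R$. The probability that $|Q|>h^{H'}$ is smaller than any power of $h$. Therefore (7) gives
$$\mathbb E|f(S_0+Q)-f(S_0)-f'(S_0)Q|\le Ch^{H'}\,\mathbb E\Big[(1+|S_0|)^p\min\Big(1,\frac{h^{1/4}}{|S_0+c|}\Big)\Big]+O(h).$$
Splitting at $|S_0+c|=1$, we see that the right side is $O(h^{H'+1/4}\log(1/h))=o(\sqrt h)$.

Since $G$ is even, $S_0$ is $\mathcal E_a$-measurable. By Lemma 5, (3), (6) and (H5),
$$\|\mathbb E[R\mid\mathcal E_a]-\bar R\|_2=O(h^{2H}).$$
Thus $\mathbb E_a[f'(S_0)(R-\bar R)]\simeq0$, and
$$\mathbb E_af(\widetilde\beta_\varepsilon(t))\simeq\mathbb E_af(S),\qquad S:=S_0+\bar R .$$

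*Step 3: the conditional variance.* Condition on $\mathcal F_a$, so that $s$ and $\theta$ are fixed and bounded. By Lemma 5,
$$S=\frac1{\sqrt{h\varepsilon}}\int K\Big(\frac{t-u}h\Big)\big(G(sZ_u)-A(s)+L_u[\theta]\big)du .$$
The integral over $[j\varepsilon,(j+1)\varepsilon]$ depends on two consecutive blocks of Brownian increments of length $\varepsilon$. Its contribution to $S$ is centered and has conditional $L^r$ norm at most $C_rk^{-1/2}$. So $S$ has the structure required in Lemma 7, with $n\asymp k$.

Put $\kappa=K^2/\|K\|_2^2$ and $\Theta^2=h^{-1}\int_a^{a+2h}\theta_v^2\,dv$. Then $\mathbb E\Theta^2=O(h^{2H})$ and $|\kappa_h*\theta(t)|\le C\Theta$. Since $\mathbb E_aL_u[\theta]^2\le CJ_u[\theta^2]$, inequality (3) gives $\mathbb E_a\bar R^2\le C\Theta^2$.

The conditional covariance of $G(sZ_{u+\varepsilon z})$ and $L_u[\theta]$ is a bounded linear functional of $\theta_{u+\varepsilon\,\cdot}\in L^2[-\frac12,\frac12]$. Write it as $\int q_s(z,x)\theta_{u+\varepsilon x}\,dx$. By Brownian scaling, $q_s$ does not depend on $u$ or $\varepsilon$. It vanishes for $|z|>1$, and $\|q_s(z,\cdot)\|_2\le C$. Evaluating the functional at the constant $1$ gives
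$$\iint q_s=\int_{-1}^1\mathrm{Cov}\big(G(sZ^{(\rho(z))}),ZG'(sZ)\big)dz=\frac{(\Sigma^2)'(s)}{2\|K\|_2^2}.$$
Substituting $v=u+\varepsilon x$ and using that $K$ is Lipschitz, we find
$$\begin{aligned}\mathbb E_a[S_0\bar R]&=\frac1h\iiint K\Big(\frac{t-u}h\Big)K\Big(\frac{t-u-\varepsilon z}h\Big)q_s(z,x)\,\theta_{u+\varepsilon x}\,dx\,dz\,du\\&=\tfrac12(\Sigma^2)'(s)\,\kappa_h*\theta(t)+O(1/k).\end{aligned}$$
Consequently
$$V:=\mathbb E_aS^2=\Sigma^2(s)+(\Sigma^2)'(s)\,\kappa_h*\theta(t)+O(\Theta^2+1/k).$$

*Step 4: the absolute moment.* For a small constant $\eta_0>0$, the variance $V$ stays in a compact subset of $(0,\infty)$ on $\{\Theta\le\eta_0\}$. Also, as $x\to0$,
$$\mathbb E|Z+x|^p=\mathbb E\big[|Z|^pe^{xZ-x^2/2}\big]=m_p(1+px^2/2)+O(x^4).$$
Apply Lemma 7 to $S/\sqrt V$, and note that $1/k+|c|/\sqrt k+c^4=o(\sqrt h)$. With $\Lambda=m_p\Sigma^p$, we obtain on that event
$$\mathbb E_af(S)=\Lambda(s)+\Lambda'(s)\,\kappa_h*\theta(t)+\frac{p\,m_p}2\Sigma^{p-2}(s)\,c^2+O(\Theta^2)+o(\sqrt h).$$
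The formula also holds on $\{\Theta>\eta_0\}$, because all its terms are bounded.

Let $U_t=\kappa_h*\Lambda(\sigma)(t)$. Taylor's formula gives $\mathbb E_aU_t\simeq\Lambda(s)+\Lambda'(s)\kappa_h*\theta(t)$. Hence
$$\mathbb E_{t-h}f(\widetilde\beta_\varepsilon(t))\simeq\mathbb E_{t-h}U_t+\sqrt h\,\frac{p\,m_p}2\Sigma^{p-2}(\sigma_{t-h})\,(K_h*\Delta(t))^2. \tag{9}$$

*Step 5: integration.* We have $\|U_t-\mathbb E_{t-h}U_t\|_2=O(h^H)$. By Lemma 1, $\int_0^T(U_t-\mathbb E_{t-h}U_t)\,dt$ has supremum $O(h^{1/2+H})$ in $L^2$. Since $\Lambda(\sigma)$ is bounded, Fubini's theorem gives $\int_0^T(U_t-\Lambda(\sigma_t))\,dt=O(h)$. Finally, $K_h*\Delta\to\Delta$ in $L^2[0,1]$. Integrate (9), divide by $\sqrt h$ and use (8). This proves the first assertion. The second follows from Theorem 1 under (H2). ∎

### 4.4. Proof of Proposition 1

(i) Choose $r'\in(\max(r,p,2),2p)$ and $G(x)=e^{x^2/(2r')}$. For $1\le j\le1/(8h)-1$, put $u_j=8jh$ and let $\bar Z_j$ be the average of $Z_u$ over $[u_j,u_j+\delta\varepsilon]$. Its variance depends only on $\delta$ and tends to $1$ as $\delta\to0$. We can thus fix $\delta\le1$ and $q<2p$ such that $\mathbb P(G(\bar Z_j)>x)\ge x^{-q}$ for large $x$.

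Take $x=h^{-\lambda}$ with $1/(2p)<\lambda<1/q$. The events $\Omega_j=\{G(\bar Z_j)>x\}$ are independent, and one of them occurs with probability tending to $1$. On $\Omega_j$, positivity and convexity of $G$ give
$$\int_{u_j-2h}^{u_j+2h}\beta_\varepsilon(t)\,dt\ge\sqrt k\,\big(\delta\varepsilon x-4h\,\mathbb EG(Z)\big).$$
Since $k=\log(1/\varepsilon)$, Jensen's inequality yields on $\Omega_j$
$$U_j:=h^{-1/2}\int_{u_j-2h}^{u_j+2h}|\beta_\varepsilon(t)|^pdt\ge y_\varepsilon:=c\sqrt h\,(x/\sqrt k)^p\to\infty .$$

Resample independently the increments of $W$ on all the intervals $[u_j-h,u_j+h]$, and mark the new quantities with a prime. Then $D_{p,\varepsilon}-D'_{p,\varepsilon}=\sum_j(U_j-U'_j)$. Given the increments outside these intervals, the summands are independent and symmetric. The family $(U_j')$ is independent of $(\Omega_j)$, and $\mathbb EU'_j=O(\sqrt h)$ by (3).

Considering the first $j$ for which $\Omega_j$ occurs, we get $\mathbb P(\max_j|U_j-U'_j|\ge y_\varepsilon-1)\to1$. Lévy's inequality then gives
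$$\liminf\mathbb P(|D_{p,\varepsilon}-D'_{p,\varepsilon}|\ge y_\varepsilon-1)\ge\tfrac12,$$
which excludes tightness.

For (ii) and (iii), $\beta_\varepsilon(t)$ is a centered Gaussian quadratic form. Write $K_i=K((t-u_i)/h)$ and $C_{ij}=\mathrm{Cov}(Y_{u_i},Y_{u_j})$. Then $\mathbb E\beta_\varepsilon(t)^4=3V_t^2+\chi_t$, where
$$V_t=\frac2{h\varepsilon}\int_{\mathbb R^2} K_1K_2C_{12}^2,\qquad \chi_t=\frac{48}{(h\varepsilon)^2}\int_{\mathbb R^4} K_1K_2K_3K_4\,C_{12}C_{23}C_{34}C_{41}=O(1/k).$$

(ii) Here $\widetilde\beta_\varepsilon=\beta_\varepsilon$. Since $1-\Gamma(w)=\|K(\cdot+w)-K\|_2^2/(2\|K\|_2^2)=O(w^2)$, formula (5) gives $V_t=\Sigma^2(1)+O(k^{-2})$. Also $k\chi_t\to48\|K\|_4^4\|\rho*\rho\|_2^2>0$. The claim follows, as $m_4=3$.

(iii) Define $\sigma$ by the Weierstrass series
$$\sigma_t^4=6+\sum_{j\ge1}2^{-j/4}\cos(2\pi2^jt).$$
It is positive and $\frac14$-Hölder. We have $k=h^{-2}$, so $\widetilde\beta_\varepsilon-\beta_\varepsilon$ is deterministic and $O(k^{-1/2})=O(h)$. Since $C_{12}=\sigma_{u_1}^2\rho((u_1-u_2)/\varepsilon)+O(\varepsilon^{1/4})$, we get $V_t=\Sigma^2(1)\,\kappa_h*\sigma^4(t)+O(h^{3/4})$. Hence
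$$\widetilde D_\varepsilon(1)-D_\varepsilon(1)=-\frac{3\Sigma^4(1)}{\sqrt h}\int_0^1\big(\sigma^8-(\kappa_h*\sigma^4)^2\big)(t)\,dt+o_{\mathbb P}(1).$$
Let $\widehat\kappa(y)=\int\kappa(x)\cos(2\pi xy)\,dx$. By Parseval's identity the integral equals $\frac12\sum_j2^{-j/2}(1-\widehat\kappa(2^jh)^2)$. All terms are nonnegative. The term with $2^jh\in[1,2)$ is at least $c\sqrt h$, because $\sup_{[1,2]}|\widehat\kappa|<1$. ∎

## 5. Proofs of the lemmas of Section 3

### 5.1. Proof of Lemma 1

Extend $\eta$ by zero. The supremum is at most
$$\int_a^{a+2\delta}\max_n\Big|\sum_{j=0}^n\eta_{v+2j\delta}\Big|\,dv .$$
For fixed $v$, the summands are martingale differences for $(\mathcal F_{v+(2j+1)\delta})_j$. By the Burkholder and Minkowski inequalities, the integrand has $L^r$ norm at most $C_r(\sum_j\|\eta_{v+2j\delta}\|_r^2)^{1/2}$. Conclude by the Cauchy–Schwarz inequality in $v$. ∎

### 5.2. Proof of Lemma 2

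For constant $s$, the process $\beta^s$ is stationary and has bounded moments by (3). The variable $\beta^s(t)$ depends only on the increments of $W$ in $[t-h,t+h]$. Fix $w$ and cut time into intervals of length $\varepsilon$. By (2), every limit point of
$$\big(\beta^s(t),\ \beta^s(t+hw),\ h^{-1/2}(W_{t+h}-W_{t-h})\big)$$
is centered Gaussian. By (5), the covariance of the first two coordinates tends to $\Sigma^2(s)\Gamma(w)$. Uniform integrability and the symmetry of centered Gaussian vectors give
$$\mathrm{Cov}(|\beta^s(t)|^p,|\beta^s(t+hw)|^p)\to\Sigma^{2p}(s)\,\mathrm{Cov}(|Z|^p,|Z^{(\Gamma(w))}|^p),$$
$$\mathrm{Cov}(|\beta^s(t)|^p,\,W_{t+h}-W_{t-h})=o(\sqrt h).$$
By dominated convergence, the increment of $\mathcal D[\beta^s]$ over $[T,T']$ has limiting variance $c_p\Sigma^{2p}(s)(T'-T)$. Its covariance with any fixed increment of $W$ tends to zero. Increments over nonoverlapping intervals have covariance $O(h)$, even for different values of $s$.

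Let $s(\cdot)$ be a deterministic step function and put $\gamma_t=\beta^{s(t)}(t)$. Cut time into intervals of length $2h$ and apply (2) again. The finite-dimensional laws of $(W,\mathcal D[\gamma])$ converge to those of $(W,\sqrt{c_p}\int_0^\cdot\Sigma^p(s(t))\,dB_t)$. Lemma 1 gives
$$\mathbb E|\mathcal D[\gamma](T')-\mathcal D[\gamma](T)|^4\le C|T'-T|^2,$$
hence tightness. Since $\mathcal D[\gamma]$ is a functional of $W$, the convergence is stable: replace $\chi$ by $\mathbb E[\chi\mid W]$ and approximate it in $L^1$ by bounded continuous functionals.

Finally, an elementary $\sigma$ has finitely many possible paths $s(\cdot)$. On $\{\sigma=s(\cdot)\}$, the integrands of $D_\varepsilon$ and $\mathcal D[\gamma]$ agree for $t_i+h<t<t_{i+1}-h$, because $s_i$ is then $\mathcal F_{t-h}$-measurable. The other values of $t$ contribute $O(\sqrt h)$ in $L^1$ to the uniform distance. Summing the stable convergence over these finitely many events proves the lemma. ∎

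### 5.3. Proof of Lemma 3

We first find a bounded Lipschitz $G^*$ such that $\sup_\varepsilon|||(G-G^*)(Y)|||$ and $|||(G-G^*)(\sigma Z)|||$ are at most $\eta/2$.

Under (H1), the densities of $Y_u$ and $\sigma_uZ$ are at most $\overline\sigma/\underline\sigma$ times that of $\overline\sigma Z$. It suffices to approximate $G$ in $L^{2p}$ of the latter law.

Under (H2), the Burkholder and Jensen inequalities give, for $m\ge2$,
$$\mathbb E\int_{-1/2}^{3/2}|Y_u|^mdu\le C_m\,\mathbb E\int_{-1}^2(|b_t|+|\sigma_t|)^mdt .$$
Split $(b,\sigma)$ into a bounded part and a part that is small in $L^{2p\nu}$. This shows that $|Y|^{2p\nu}$ is uniformly integrable for $\mathbb P\otimes du$, as $\varepsilon$ varies. We may therefore multiply $G$ by a continuous cutoff at infinity, and approximate the result uniformly by a Lipschitz function.

Under (H3) we also cut off near $0$. This is justified by the bound
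$$\mathbb P(|Y_u|\le\delta)\le C\delta^\lambda,\qquad\lambda=\underline\sigma^2/(2\overline\sigma^2),$$
which gives $\log|Y_u|$ bounded moments of all orders. To prove the bound, first let $b=0$. The function $F(x,\tau)=\tau^{-\lambda}\exp(-x^2/(2\overline\sigma^2\tau))$ satisfies $\frac12s^2F_{xx}\le F_\tau$ for $s\in[\underline\sigma,\overline\sigma]$. By Itô's formula,
$$v\mapsto F\big(I_u[\sigma\mathbf 1_{[-1,v]}],\ \delta^2+J_u[\mathbf 1_{(v,2]}]\big)$$
is a supermartingale. Hence $\mathbb EF(Y_u,\delta^2)\le1$, and $\mathbb P(|Y_u|\le\delta)\le C\delta^{2\lambda}$. For bounded $b$, apply Girsanov's theorem and the Cauchy–Schwarz inequality.

With $G^*$ fixed, we have $|G^*(x)-G^*(y)|^{2p}\le C|x-y|^2$. Also
$$\mathbb E\int_{-1/2}^{3/2}|Y_u-I_u[\sigma^*]|^2du\le C\,\mathbb E\int_{-1}^2\big(|\sigma_t-\sigma^*_t|^2+\varepsilon b_t^2\big)dt .$$
Both assertions follow, since elementary processes are dense among square integrable progressive processes. ∎

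### 5.4. Proof of Lemma 4

Given $X_a=x$, the law of the increments has density $M_{a+\delta}$ with respect to their law under $\mathbb P^0$, where
$$M_v=1+\int_a^vM_wg_w\,dW_w,\qquad g_w=b(x+X_w-X_a)/\sigma_w .$$
Here $dW=dX/\sigma$, and norms refer to $\mathbb P^0$. For small $\delta$, the Cauchy–Schwarz inequality gives
$$\mathbb E^0M_v^4\le\Big(\mathbb E^0\exp\Big(28\int_a^{a+\delta}g_w^2\,dw\Big)\Big)^{1/2}\le Ce^{C\delta x^2}.$$
It follows that $\|M_v-1\|_2\le C\sqrt\delta(1+|x|)e^{C\delta x^2}$. As $b$ is Lipschitz, we get $\|M_vg_v-b(x)/\sigma_v\|_2\le C\sqrt\delta(1+x^2)e^{C\delta x^2}$. By Itô's isometry,
$$\Big\|M_{a+\delta}-1-b(x)\int_a^{a+\delta}\frac{dW_v}{\sigma_v}\Big\|_2\le C\delta(1+x^2)e^{C\delta x^2}.$$
The stochastic integral is odd, hence orthogonal to $F$. Apply the Cauchy–Schwarz inequality and integrate in $x$. The integral is bounded for small $\delta$, since Gronwall's lemma gives $X_a$ Gaussian tails uniformly in $a$. ∎

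### 5.5. Proof of Lemma 5

Let $w=(W_v-W_a)_{v\ge a}$. Let $\mathcal G_v$ be generated by $\mathcal F_a$ and $w$ up to time $v$, and put $\Pi=\mathbb E[\,\cdot\mid\mathcal G_2]$. The increments after $v$ are independent of $\mathcal F_v$, so
$$\Pi\,\mathbb E_v=\mathbb E_v\Pi=\mathbb E[\,\cdot\mid\mathcal G_v].$$
Since $w$ is symmetric and independent of $\mathcal F_a$, the substitution $w\mapsto-w$ defines a multiplicative, law-preserving map $\mathcal R$ on $\mathcal G_2$-measurable variables. It commutes with $\mathbb E[\,\cdot\mid\mathcal G_v]$, and
$$\mathbb E[\,\cdot\mid\mathcal E_a]=\tfrac12(1+\mathcal R)\Pi.$$
This proves the commutation. In particular $\theta^e$ is adapted and $L^2$-continuous, so it has a progressive version.

Approximation by step integrands gives $\Pi I_u[\theta]=I_u[\Pi\theta]$ and $\mathcal RI_u[\Pi\theta]=-I_u[\mathcal R\Pi\theta]$. The variable $G'(sZ_u)$ is $\mathcal G_2$-measurable and changes sign under $\mathcal R$. Both $\Pi$ and $\mathcal R$ commute with $J_u$. Hence $\Pi L_u[\theta]=L_u[\Pi\theta]$ and $\mathcal R\Pi L_u[\theta]=L_u[\mathcal R\Pi\theta]$, which proves the second assertion.

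If $\theta$ is $\mathcal F_a$-measurable, then given $\mathcal F_{u^-}$ the pair $(Z_u,I_u[\theta])$ is centered Gaussian with covariance $J_u[\theta]$. Regression on $Z_u$ gives $\mathbb E_{u^-}[G'(sZ_u)I_u[\theta]]=A'(s)J_u[\theta]$. ∎

### 5.6. Proof of Lemma 6

Let $d_u=\varepsilon^{-1/2}\int\psi((u-v)/\varepsilon)b_v\,dv$, so that $|d_u|\le C\sqrt\varepsilon$. Write
$$Y_u-sZ_u=I_u[\sigma-s]+d_u=(\sigma_{u^-}-s)Z_u+e_u,$$
where $\|e_u\|_r\le C_r\varepsilon^H$ for all $r$. Apply (7) at $x=sZ_u$, using $\phi(x,y+y')\le4\phi(x,y)+4\phi(x,y')$, and expand $A$ at $s$. We obtain
$$\xi_u-G(sZ_u)+A(s)-L_u[\sigma-s]=G'(sZ_u)d_u+\varrho_u,$$
where, for every $\vartheta\in[0,1]$,
$$|\varrho_u|\le M_u\big\{(\sigma_{u^-}-s)^2+|e_u|^{1+\vartheta}|Z_u|^{-\vartheta}\big\}+CJ_u[(\sigma-s)^2],$$
and $M_u$ has bounded moments of all orders.

(i) Take $\vartheta=1/3$. Since $|Z|^{-1/3}\in L^{5/2}$, Hölder's inequality gives $\|\varrho_u\|_2=O(h^{2H}+\varepsilon^{4H/3})=O(h^{2H})$. The drift term is $O(\sqrt\varepsilon)$. Both are $o(\sqrt h)$.

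(ii) Take $a=u^-$, and choose $\vartheta<1$ with $(1+\vartheta)H>1/2$. The variable $|Z_u|^{-\vartheta}$ is independent of $\mathcal F_a$ and has a moment of order larger than $1$. The conditional Hölder inequality gives
$$\|\mathbb E_a\varrho_u\|_r=O(\varepsilon^{(1+\vartheta)H})=o(\sqrt\varepsilon).$$
If $b_v$ is replaced by $b_a$ in $d_u$, then $\mathbb E_a[G'(sZ_u)d_u]$ vanishes, because $G'$ is odd. The replacement costs $o(\sqrt\varepsilon)$, since $b$ is uniformly continuous in every $L^r$. Finally, Lemma 5 gives
$$\mathbb E_aL_u[\sigma-s]=\mathbb E_aL_u\big[\mathbb E[\sigma\mid\mathcal E_a]-\mathbb E_a\sigma\big],$$
which is $O(\varepsilon^{2H})$ in every $L^r$ by (6) and (H5). Since $\mathbb E_aG(sZ_u)=A(s)$, this proves (ii). ∎

### 5.7. Proof of Lemma 7

Separating even and odd indices shows that $S$ has bounded moments. We may therefore take $n$ large. Set $\zeta_i=0$ outside $\{1,\dots,n\}$, and put
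$$N_{j,l}=\sum_{|i-j|\le l}\zeta_i,\qquad S_{j,l}=S-N_{j,l},\qquad P_j=\zeta_jN_{j,1},\qquad T_j=\sum_{|i-j|\le3}|\zeta_i| .$$
Then $S_{j,l}$ is independent of $(\zeta_i)_{|i-j|<l}$, and $\sum_j\mathbb EP_j=1$.

*The Stein identity.* Call a function *regular* if it is locally Lipschitz and its derivative has polynomial growth. For regular $\ell$, let $\bar\ell=\ell-\mathbb E\ell(Z)$ and
$$g(x)=e^{x^2/2}\int_{-\infty}^x\bar\ell(y)e^{-y^2/2}dy=-e^{x^2/2}\int_x^\infty\bar\ell(y)e^{-y^2/2}dy .$$
The functions $g$, $g'=xg+\bar\ell$ and $g''=g+xg'+\ell'$ have polynomial growth. By independence, $\mathbb E[\zeta_jg(S_{j,1})]=0$ and $\mathbb E[P_jg'(S_{j,2})]=\mathbb EP_j\,\mathbb Eg'(S_{j,2})$. Therefore $\mathbb E\bar\ell(S)=\mathbb E[g'(S)-Sg(S)]$ equals
$$\sum_j\int_0^1\mathbb E\Big[(\mathbb EP_j)\big(g'(S)-g'(S_{j,2})\big)-P_j\big(g'(S-xN_{j,1})-g'(S_{j,2})\big)\Big]dx. \tag{10}$$
In particular, $\mathbb E\ell(S)-\mathbb E\ell(Z)=O(n^{-1/2})$ for every regular $\ell$.

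Now take $\ell(x)=|x+c|^p$. Then $g''=g_1+g_2$, where $g_1$ is regular uniformly in $c$, and
$$g_2(x)=p\,\mathrm{sgn}(x+c)\min(1,|x+c|^{p-1})$$
is bounded and nondecreasing. The preceding estimate for $g_1$, and (2) for $g_2$, give $\mathbb Eg''(S)=\mathbb Eg''(Z)+O(n^{-1/2})$. Gaussian integration by parts in $g'-xg=\bar\ell$ gives
$$\mathbb Eg''(Z)=-\tfrac13\,\mathbb E\big[(Z^3-3Z)|Z+c|^p\big].$$
This expression is Lipschitz in $c\in[-1,1]$ and vanishes at $c=0$. Thus
$$\mathbb Eg''(S)=O(|c|+n^{-1/2}). \tag{11}$$

*Concentration.* Let $\omega_j$ be the oscillation of $g''$ on $[S-T_j,S+T_j]$. We claim that
$$\mathbb E[T_j^m\omega_j]=O(n^{-(m+1)/2}),\qquad m=0,1,3. \tag{12}$$
For $g_1$ this follows from Hölder's inequality. The oscillation of $g_2$ is at most $\int\mathbf 1\{|S-z|\le T_j\}\,dg_2(z)$.

Condition on $\mathcal H_j=\sigma(w_{j-3},\dots,w_{j+4})$. The $\zeta_i$ remain 1-dependent. Those with $|i-j|\le3$ become constants, and those with $|i-j|\ge5$ keep their joint law. Put
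$$\tau_j=\mathbb E\big[|\zeta_{j-4}|^3+|\zeta_{j+4}|^3\mid\mathcal H_j\big].$$
On $\{\tau_j\le n^{-1/2}\}$, the conditional variance of $S$ is $1+O(n^{-1/6})$, and the conditional centered absolute third moments of the $\zeta_i$ sum to $O(n^{-1/2})$. We apply (2) on this event, and use $1\le\sqrt n\,\tau_j$ on its complement. This gives
$$\sup_z\mathbb P(|S-z|\le T_j\mid\mathcal H_j)\le C\big(T_j+n^{-1/2}+\sqrt n\,\tau_j\big).$$
The right side is $O(n^{-1/2})$ in $L^2$, which proves (12).

*Conclusion.* All arguments of $g'$ in the $j$th term of (10), as well as $S_{j,3}$, lie in $[S-T_j,S+T_j]$. Replace each difference $g'(y)-g'(y')$ by $(y-y')g''(S_{j,3})$. Since $|P_j|\le T_j^2$, the total error is $O(1/n)$ by (12).

The resulting coefficient of $g''(S_{j,3})$ depends only on $(\zeta_i)_{|i-j|\le2}$. It is thus independent of $S_{j,3}$, and its mean is $O(n^{-3/2})$. By (11) and (12), $\mathbb Eg''(S_{j,3})=O(|c|+n^{-1/2})$. Summing over $j$ proves the lemma. ∎
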